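\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the limit cycle theorem for the\\ free recall dynamics of working memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The free recall model of working memory is a network of $n$ hypercolumns with $m$ minicolumns each. Li, Liu, Liu and Hu proved that it has a locally unique, orbitally asymptotically stable limit cycle when the leading eigenvalue of the weights is slightly above a critical value. They assume symmetric weights whose blocks have constant row sums, a simple leading eigenvalue, a lower bound on the adaptation gain and, for $m\ge4$, a bound on the fourth moment of the leading eigenvector. We give a short proof of this theorem. Written in terms of its outputs, the model has an entrywise logarithm as its only nonlinearity. Three Fourier coefficients then give the direction of the bifurcation, and one quadratic inequality settles its sign. The only result quoted is the classical Hopf theorem. The proof also relaxes the fourth moment bound.
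\end{abstract}

\noindent\textbf{Key Words:} Working memory, Free recall, Hopf bifurcation, Limit cycle, Harmonic balance

\section{Introduction}

Working memory holds a small amount of information while that information is being used. It is often modeled by an attractor neural network, in which stored patterns correspond to attractors of the dynamics (cf.\ \cite{Hopfield}). In \cite{Lansner}, a modular network of this kind is used to reproduce experiments on the free recall of word lists. Its modules are called hypercolumns and its units minicolumns. The minicolumns of a hypercolumn compete with each other, and adaptation switches off those that have been active. A stable limit cycle can therefore represent patterns being recalled in turn.

In \cite{Villani}, Villani et al.\ consider two minicolumns per hypercolumn and weights of equal absolute value. They reduce the synchronized network to a planar system and show that a stable limit cycle bifurcates from its equilibrium. In \cite[Theorem~3]{Li}, Li, Liu, Liu and Hu give sufficient conditions for the same conclusion with $m$ minicolumns and much more general weights. To our knowledge theirs is the only earlier proof of that theorem. Its difficult part is the sign of the stability coefficient. They transform the $2mn$-dimensional system to eigencoordinates, compute the center manifold to second order, and insert the second and third derivatives of the softmax function into the formula of \cite{Marsden}. This leads to a cubic polynomial whose four coefficients, themselves polynomials in the parameters, must be shown to be negative.

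In this paper we prove the theorem without these computations. We take the outputs as the unknowns, so that the softmax function is replaced by the scalar function $\log(1+y)$. We then read off from the resulting equation on which side of the critical value the periodic orbits lie. By Hopf's theorem this decides their stability. The hypotheses are those of \cite{Li}, except that the condition on the leading eigenvector is weaker.

The tools are classical. The inverse of the softmax function used here is the centered log-ratio transform \cite{Aitchison}. The link between direction and stability is due to Hopf (see \cite{Marsden,Hassard}). The treatment of a Hopf bifurcation by balancing the harmonics $0$, $1$ and $2$ is due to Allwright \cite{Allwright} and to Mees and Chua \cite{Mees}. Our contribution is to apply this balance to the output equation of Lemma~\ref{lem:output}, where the sign problem reduces to the scalar estimate of Lemma~\ref{lem:rho}.

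Section~2 describes the model, and Section~3 contains the whole proof. Section~4 works out an example which shows the role of the hypotheses.

\section{Problem formulation}

Let $s_{rj}$ and $a_{rj}$ be the state and the adaptation level of minicolumn $j$ in hypercolumn $r$, where $1\le r\le n$, $1\le j\le m$ and $m\ge2$. The free recall model of \cite{Lansner,Villani,Li} is
\begin{equation}\label{eq:model}
\dot s=Wf(s)-s-a,\qquad \dot a=\bar g_a f(s)-\alpha a,\qquad
f_{rj}(s)=\frac{e^{s_{rj}}}{\sum_{l=1}^m e^{s_{rl}}}.
\end{equation}
Here $0<\alpha<1$, the adaptation gain $\bar g_a$ is positive, and $f(s)$ is the vector of outputs. The weight matrix $W$ consists of $m\times m$ blocks $W_{rk}$, with $W_{rr}=0$. We write $\one$ for a vector of ones.

\begin{assumption}\label{as:1}
$W=W^T$.
\end{assumption}

\begin{assumption}\label{as:2}
Every block has constant row sums: $W_{rk}\one=\lambda_{rk}\one$.
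\end{assumption}

\begin{remark}
The third assumption of \cite{Li}, $\lambda_{rk}=\lambda_{kr}$, follows from these two, since $m\lambda_{rk}=\one^TW_{rk}\one$.
\end{remark}

Put $a_*=\frac{\bar g_a}{m\alpha}\one$ and $s_*=\frac1mW\one-a_*$. The vector $s_*$ is constant on each hypercolumn, so $f(s_*+s)=f(s)$ and $(s_*,a_*)$ is an equilibrium. Measuring $s$ and $a$ from this point turns \eqref{eq:model} into
\begin{equation}\label{eq:sys}
\dot s=\frac1m Wy-s-a,\qquad \dot a=\frac{\bar g_a}{m}\,y-\alpha a,\qquad y=mf(s)-\one .
\end{equation}

Let $E\subset\mathbb R^{mn}$ be the space of vectors whose entries sum to zero in each hypercolumn, and let $\Pi$ be the orthogonal projection onto $E$. Thus $\Pi$ subtracts the mean in each hypercolumn. Assumption~\ref{as:2} says that $W$ preserves $E^\perp$, so by symmetry it preserves $E$. The \emph{leading eigenvalue} $\mu_1$ is the largest eigenvalue of $W$ on $E$.

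As in \cite{Li}, $\mu_1$ is the bifurcation parameter. We fix $\alpha$ and $\bar g_a$, and let $W=W(\mu_1)$ be any $C^5$ family satisfying Assumptions~\ref{as:1} and~\ref{as:2}, defined near the critical value $\mu_1=m(1+\alpha)$. For instance, one may scale a fixed matrix. The problem is to find a stable closed orbit of \eqref{eq:sys} for $\mu_1$ slightly above this value.

\section{Analysis of the dynamical system}

From now on $\bar g_a>m\alpha^2$. Products, powers and logarithms of vectors are taken entrywise. Set
\[
\beta=1+\alpha,\qquad \omega=\sqrt{\frac{\bar g_a}{m}-\alpha^2},\qquad
\kappa=\frac{\mu_1}{m}-\beta,\qquad B=\Big(\beta I-\frac1mW\Big)\Big|_E .
\]
The operator $B$ is symmetric, and its smallest eigenvalue is $-\kappa$. Its value $B_0$ at the critical parameter $\kappa=0$ is therefore positive semidefinite. We use the two polynomials
\[
P(z)=(z+1)(z+\alpha),\qquad L(z,b)=z^2+\omega^2+b(z+\alpha).
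\]

\subsection{The output equation}

\begin{lemma}\label{lem:output}
Let $D=d/dt$. Along every solution of \eqref{eq:sys}, the vector $y$ lies in $E$ and satisfies
\begin{equation}\label{eq:output}
L(D,B)\,y=P(D)\,\Pi N,\qquad\text{where } N=y-\log(\one+y).
\end{equation}
\end{lemma}

\begin{proof}
The outputs of a hypercolumn sum to $1$, so $y\in E$. The vector $\log(\one+y)-s$ is constant on each hypercolumn, so $\Pi s=y-\Pi N$. Eliminating $a$ from \eqref{eq:sys} gives
\[
P(D)s=\tfrac1m\big[(D+\alpha)W-\bar g_a\big]y=\big[P(D)-L(D,B)\big]y .
\]
Now apply $\Pi$.
\end{proof}

\subsection{Bifurcation analysis}

We begin with the spectrum at the origin.

\begin{lemma}\label{lem:spec}
Suppose that $\ker B_0$ is spanned by a unit vector $p$. For small $\kappa$, the Jacobian of \eqref{eq:sys} at the origin has a pair of simple complex conjugate eigenvalues with real part $\kappa/2$. At $\kappa=0$ they equal $\pm\ii\omega$, the vector $v=(p,(\alpha-\ii\omega)p)$ is an eigenvector for $\ii\omega$, and all other eigenvalues have negative real part.
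\end{lemma}

\begin{proof}
We have $y=\Pi s+O(\|s\|^2)$. On $E^\perp\times E^\perp$ the Jacobian thus has the eigenvalues $-1$ and $-\alpha$. On $E\times E$ it splits, along an eigenbasis of $B$, into the blocks
\[
\begin{bmatrix}\alpha-b&-1\\ \bar g_a/m&-\alpha\end{bmatrix},
\]
where $b$ runs through the eigenvalues of $B$. Such a block has trace $-b$ and determinant $\omega^2+\alpha b$. It is stable if $b>0$, and $b=-\kappa$ gives the stated pair and eigenvector.
\end{proof}

The one result that we quote is the Hopf theorem, in its classical form. No formula for the number $\kappa_2$ in it is assumed.

\begin{theorem}[Hopf; see {\cite[Chapters 1 and 2]{Hassard}}]\label{thm:hopf}
Let $\dot x=X(x,\kappa)$ be a $C^5$ system with $X(0,\kappa)=0$. Suppose that $D_xX(0,\kappa)$ has simple eigenvalues $\nu(\kappa)$, $\bar\nu(\kappa)$ with $\nu(0)=\ii\omega$, $\omega>0$ and $\Re\nu'(0)>0$, and that all other eigenvalues of $D_xX(0,0)$ have negative real part. Let $v$ be an eigenvector of $D_xX(0,0)$ for $\ii\omega$.

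Then there is a real number $\kappa_2$ such that, for every small $\varepsilon>0$, the system has a solution $x_\varepsilon$ of period $2\pi/\Omega$ at a parameter value $\kappa$, where
\[
\kappa=\kappa_2\varepsilon^2+O(\varepsilon^3),\qquad \Omega=\omega+O(\varepsilon),\qquad
x_\varepsilon(t)=2\varepsilon\Re(e^{\ii\Omega t}v)+O(\varepsilon^2)
\]
uniformly in $t$. If $\kappa_2>0$, there is a neighborhood of the origin which, for every small $\kappa>0$, contains exactly one closed orbit, and this orbit is orbitally asymptotically stable. If $\kappa_2<0$, the solutions $x_\varepsilon$ are unstable.
\end{theorem}

The mean and the second harmonic of $y$ will enter through the following functions of $b\ge0$:
\[
R(b)=\frac{P(0)}{L(0,b)}+\frac{P(2\ii\omega)}{2L(2\ii\omega,b)},\qquad
\rho(b)=\frac{\Im\,[P(\ii\omega)R(b)]}{\beta\omega}.
\]
They are well defined, because $L(0,b)=\omega^2+\alpha b$ and $L(2\ii\omega,b)=\alpha b-3\omega^2+2\ii\omega b$ do not vanish for $b\ge0$. Note that $\beta\omega=\Im P(\ii\omega)$.

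\begin{lemma}\label{lem:rho}
If $\bar g_a\ge m(1+\alpha)^2$, then $\rho(b)<1+\alpha/\omega^2$ for all $b\ge0$.
\end{lemma}

\begin{proof}
Write $w=\omega^2$. Multiplying $P(\ii\omega)=\alpha-w+\ii\beta\omega$ by $P(2\ii\omega)=\alpha-4w+2\ii\beta\omega$ gives $\beta\,[c-3\ii\omega(2w-\alpha)]$, where $c=(w-\alpha)(4w-\alpha)/\beta-2\beta w$. Hence
\begin{equation}\label{eq:rho}
\rho(b)=\frac{\alpha}{w+\alpha b}+\frac{3(2w-\alpha)(3w-\alpha b)-2cb}{2(3w-\alpha b)^2+8wb^2}.
\end{equation}
The first fraction is at most $\alpha/w$. The hypothesis means $w\ge1+2\alpha$, that is, $w-\alpha\ge\beta$. Together with $\beta<2$ it gives $c\ge-\alpha$, and so $2c-3\alpha^2\ge-\alpha(2+3\alpha)\ge-2\alpha w$. The denominator of the second fraction therefore exceeds its numerator by
\[
9\alpha w+(2c-3\alpha^2-6\alpha w)\,b+(8w+2\alpha^2)\,b^2\ \ge\ \alpha w\,(9-8b+8b^2)\ >\ 0. \qedhere
\]
\end{proof}

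We can now prove the limit cycle theorem.

\begin{theorem}\label{thm:main}
Let $W(\mu_1)$ be a $C^5$ family satisfying Assumptions~\ref{as:1} and~\ref{as:2}. Suppose that
\begin{itemize}
\item[(1)] $\bar g_a>m\alpha^2$, and at $\mu_1=m(1+\alpha)$ the eigenvalue $\mu_1$ of $W|_E$ is simple, with unit eigenvector $p$;
\item[(2)] one of the following holds:
\begin{itemize}
\item[(a)] $m=2$;
\item[(b)] $m=3$ and $\bar g_a\ge m(1+\alpha)^2$;
\item[(c)] $m\ge4$, $\bar g_a\ge m(1+\alpha)^2$ and $K\le1+\omega^2/\alpha$, where
\[
K=\frac{m\sum_{r,j}p_{rj}^4}{\sum_r\big(\sum_jp_{rj}^2\big)^2}.
\]
\end{itemize}
\end{itemize}
Then there are $\delta>0$ and a neighborhood $U$ of the origin in $\mathbb R^{2mn}$ such that, whenever $m(1+\alpha)<\mu_1<m(1+\alpha)+\delta$, the system \eqref{eq:sys} has exactly one closed orbit in $U$. This orbit is orbitally asymptotically stable.
\end{theorem}

\begin{proof}
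By Lemma~\ref{lem:spec}, Theorem~\ref{thm:hopf} applies, and we have only to show that $\kappa_2>0$. Put $q=\Pi(p^2)$.

\smallskip
\emph{Step 1: the value of $\kappa_2$.} Along $x_\varepsilon$ we have $y=u+O(\varepsilon^2)$, where $u=2\varepsilon p\cos\Omega t$. Since $(y-u)^2=O(\varepsilon^4)$,
\[
N=\tfrac12y^2-\tfrac13y^3+O(\varepsilon^4)=uy-\tfrac12u^2-\tfrac13u^3+O(\varepsilon^4).
\]
In particular $N=\frac12u^2+O(\varepsilon^3)$. Let $y_k$ and $N_k$ be the coefficients of $e^{\ii k\Omega t}$ in the Fourier series of $y$ and $N$. Then
\[
N_0=\varepsilon^2p^2+O(\varepsilon^3),\qquad
N_2=\tfrac12\varepsilon^2p^2+O(\varepsilon^3),\qquad
N_1=\varepsilon p\,(y_0+y_2)-\varepsilon^3p^3+O(\varepsilon^4),
\]
and \eqref{eq:output} becomes
\begin{equation}\label{eq:balance}
L(\ii k\Omega,B)\,y_k=P(\ii k\Omega)\,\Pi N_k .
\end{equation}
For $k=0$ and $k=2$ the operator on the left differs by $O(\varepsilon)$ from the invertible operator $L(\ii k\omega,B_0)$. Thus $y_0+y_2=\varepsilon^2R(B_0)q+O(\varepsilon^3)$.

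For $k=1$, take a unit vector $\tilde p\in E$ with $B\tilde p=-\kappa\tilde p$. As this eigenvalue is simple, we may choose $\tilde p=p+O(\varepsilon^2)$. Multiply \eqref{eq:balance} by $\tilde p^{\,T}$ and divide by $\tilde p^{\,T}y_1=\varepsilon+O(\varepsilon^2)$. Since $(p^2)^Tx=q^Tx$ for $x\in E$, we obtain
\[
L(\ii\Omega,-\kappa)=\varepsilon^2P(\ii\omega)\big[q^TR(B_0)q-\|p^2\|^2\big]+O(\varepsilon^3).
\]
The imaginary part of the left side is $-\kappa\Omega$. Therefore
\begin{equation}\label{eq:k2}
\kappa_2=\beta\big[\|p^2\|^2-q^T\rho(B_0)\,q\big].
\end{equation}

\emph{Step 2: the sign of $\kappa_2$.} If $q=0$, then $\kappa_2>0$. This covers case (a), where $p_{r1}=-p_{r2}$ makes $p^2$ constant on each hypercolumn.

Now let $q\ne0$. We always have $K\le m$, and $\bar g_a\ge m(1+\alpha)^2$ gives $1+\omega^2/\alpha\ge3+1/\alpha$. Hence $K\le1+\omega^2/\alpha$ holds in case (b) as well as in case (c). Put $S=\|p^2-q\|^2=\frac1m\sum_r(\sum_jp_{rj}^2)^2$. Then $\|p^2\|^2=KS$ and, by orthogonality, $\|q\|^2=(K-1)S$. Since $B_0$ is positive semidefinite, Lemma~\ref{lem:rho} and \eqref{eq:k2} give
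\[
\frac{\kappa_2}{\beta}>KS-\Big(1+\frac{\alpha}{\omega^2}\Big)(K-1)S
=S\Big(1-\frac{\alpha(K-1)}{\omega^2}\Big)\ge0. \qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~3 of \cite{Li}. The matrix called $\Lambda$ there is $\Pi/m$, and our $\mu_1$ and $p$ are the $\mu_1$ and $p_1$ defined in Lemma~2 of that paper. Simplicity and the eigenvector are used at the critical value there, as they are here. The hypothesis $\bar g_a>\frac m4(\frac{\mu_1}{m}+\alpha-1)^2$ of \cite{Li} is $\bar g_a>m\alpha^2$ at the critical value and is stronger above it. Cases (a) and (b) are unchanged. In case (c), \cite{Li} requires $K\le3$, whereas our bound is at least $3+1/\alpha>4$. Since $K\le m$, our condition on $K$ holds automatically when $m\le3+1/\alpha$.
\end{remark}

\section{An example}

Formulas \eqref{eq:rho} and \eqref{eq:k2} do not use condition (2), so they also describe what happens when it fails. Let $n\ge2$, and let $\xi\in\mathbb R^m$ be the unit vector in the direction $(m-1,-1,\dots,-1)$. The weights
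\[
W=\frac{\mu_1}{n-1}\,(\one\one^T-I_n)\otimes\xi\xi^T
\]
store the pattern in which the first minicolumn of every hypercolumn is active. Assumptions~\ref{as:1} and~\ref{as:2} hold, and $\mu_1$ is simple with $p=\one\otimes\xi/\sqrt n$. Here $K-1=(m-2)^2/(m-1)$, and $q$ is a multiple of $p$, so that $B_0q=0$. By \eqref{eq:rho}, $\rho(0)=1+\alpha/(2\omega^2)$. Hence
\[
\kappa_2=\beta S\Big(1-\frac{\alpha(K-1)}{2\omega^2}\Big).
\]

When $K>1+2\omega^2/\alpha$, the bifurcating orbits thus lie below the critical value and are unstable. For $m=3$ this happens if $\omega^2<\alpha/4$, so condition (1) alone does not make them stable. For $\bar g_a=m(1+\alpha)^2$ it happens for all large $m$, so the lower bound on $\bar g_a$ in case (c) does not make them stable without a further condition.

\section{Conclusion}

We have derived the limit cycle theorem of \cite{Li} from the classical Hopf theorem, the output equation \eqref{eq:output} and one quadratic inequality. The hypotheses on the weights and on the adaptation gain are the same, and the eigenvector condition $K\le3$ is relaxed to $K\le1+\omega^2/\alpha$. Like the original result, the theorem is local: it concerns small orbits and values of $\mu_1$ close to $m(1+\alpha)$.

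\end{document}
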